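\documentclass[11pt]{article}

\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cc}{{\bf c}}
\newcommand{\ee}{{\bf e}}
\newcommand{\pp}{{\bf p}}
\newcommand{\rr}{{\bf r}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{A Sharp Resolution Barrier for Diagonally Implicit Peer Triplets
in Oscillatory Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
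\maketitle

\begin{abstract}
We determine how many stages per period a diagonally implicit $A(\alpha)$-stable
Peer method needs if the dominant eigenvalue of its stability matrix is to reproduce
all oscillations up to a given frequency. As the tolerance tends to zero, the infimum
over all stage numbers tends to an explicit constant $\rho_\alpha$. It equals $2\pi$
for A-stable methods, about $4.86$ for $\alpha=84^\circ$, and $\pi$ if no stability is
required outside the frequency band. Hence A-stability costs exactly a factor of two.
The lower bound uses no order conditions. Every constant is approached, as the stage
number $s$ grows, by singly implicit Peer triplets with positive weights and any
prescribed order for state and adjoint. For control problems with skew-symmetric linear
dynamics, linear terminal cost and quadratic control cost, these triplets give the
optimal control, the final state and the optimal value on $N+1$ steps with errors
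$O(Ne^{-c\sqrt s})$, uniformly for spectra in the band. The construction is asymptotic
and gives no bound on the size of the coefficients.
\end{abstract}

\section{Introduction}
In the optimal control of large systems of ordinary differential equations, the
computing time is dominated by implicit stage equations, and the memory by the stage
values stored for the adjoint sweep. If the system comes from a wave equation, a band of
low frequencies has to be followed accurately, while the higher frequencies only have to
remain stable. The natural measure of cost is then the number of stages per period of
the highest frequency in the band.
\par
Lang and Schmitt \cite{LS2020,LS2022} introduced Peer triplets for the problem of
minimizing a function of $y(T)$ subject to $y'=f(y,u)$, $y(0)=y_0$. With $h=T/(N+1)$,
$t_{nj}=(n+c_j)h$ and stage values $Y_{nj}\approx y(t_{nj})$, $U_{nj}\approx u(t_{nj})$,
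$j=1,\ldots,s$, the differential equation is replaced by
\begin{align}
A_0Y_0&=a\otimes y_0+hb\otimes f(y_0,u_0)+hK_0F(Y_0,U_0),\label{start}\\
A_nY_n&=B_nY_{n-1}+hK_nF(Y_n,U_n),\quad n=1,\ldots,N,\label{step}\\
y_h(T)&=(w\T\otimes I)Y_N,\label{out}
\end{align}
where $F(Y_n,U_n)=(f(Y_{nj},U_{nj}))_{j=1}^s$. All coefficients are real, and all
$A_n,K_n$ are nonsingular. The steps $1\le n<N$ use one standard method $(A,B,K)$. It is
{\em diagonally implicit} if $A$ is lower triangular and $K$ is diagonal, and {\em singly
implicit} if, in addition, $K^{-1}A$ has a constant diagonal.
\par
In \cite{LS2022}, four-stage triplets with stability angles $73.35^\circ$, $84^\circ$
and $90^\circ$ were constructed and compared on a wave problem. The A-stable ones behaved
better for large steps but had larger error constants. Later work treated positive
weights \cite{LS2023}, variable stepsizes \cite{LS2024,LS2025}, and norm estimates for
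$L(\alpha)$-stable methods up to order five \cite{LS2026}. These papers design methods
with few stages. They leave open whether the loss of accuracy that accompanied
A-stability disappears when more stages and higher orders are admitted.
\par
We show that it does not, and we compute its size in terms of resolution. A diagonally
implicit $A(\alpha)$-stable method whose dominant eigenvalue resolves a frequency band
with tolerance $\tau$, in the sense of Definition~\ref{Dres}, needs at least
$\rho_\alpha(1-O(\sqrt\tau))$ stages per period (Theorem~\ref{Tbar}). Here
$\rho_{\pi/2}=2\pi$, and for $0\le\alpha<\pi/2$
\begin{align}\label{rho}
\rho_\alpha=2\pi\sqrt{\mu\hat x}\;\frac{1-\mu\hat x}{1-\hat x}
\left(\frac{\mu(1-\hat x)}{\mu-1}\right)^{(\mu-1)/2},
\end{align}
where
\begin{align}\label{xhat}
\mu=2-\frac{2\alpha}{\pi},\qquad
\hat x=\frac1{2\mu-1+\sqrt{(\mu-1)(3\mu-1)}}.
\end{align}
We write $\alpha=*$ if no stability sector is required, and then $\rho_*=\pi$. None of
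these constants can be increased. Each is approached as $s\to\infty$ by singly implicit
triplets with positive weights and any fixed order (Theorem~\ref{Tcon}). Thus adjoint
order conditions, positivity and a single LU decomposition are asymptotically free,
whereas the stability angle is not. Table~\ref{Tab} shows that the last degree alone
costs about $13\%$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$\alpha$&$*$&$0^\circ$&$45^\circ$&$73.35^\circ$&$84^\circ$&$89^\circ$&$90^\circ$\\\hline
$\rho_\alpha$&$\pi$&3.77&3.99&4.39&4.86&5.54&$2\pi$\\\hline
\end{tabular}
\caption{Limiting number of stages per period for diagonally implicit methods.}\label{Tab}
\end{table}

The classical barriers for real poles and for A-stability \cite{NW1977,WHN1978} concern
the order at the origin, and so does the phase-lag analysis of diagonally implicit
Runge-Kutta methods in \cite{HS1989}. Our lower bound has two other sources. The first
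is the comparison of stability functions by the maximum principle, due to Jeltsch and
Nevanlinna \cite{JN1981,JN1982}. Their bound $[-is,is]$ for the imaginary stability
interval of explicit methods also amounts to $2\pi$ stages per period. The second is the
Bernstein inequality for rational functions \cite{BE1996}, whose general form involves
normal derivatives of Green's functions \cite{KNT2017}. For a scalar A-stable function
$R$ with $s$ real poles it gives $|R'(iy)|\le s/|y|$, which already suggests the value
$2\pi$. What we add is a bound for matrix-valued stability functions with inexact phase
and amplitude, the optimization over all real poles for every $\alpha$, and the matching
construction.
\par
For comparison, unitary rational functions of degree $s$ with complex poles approximate
$e^{iy}$ on $[-\omega,\omega]$ with error below two precisely if $\omega<(s+1)\pi$
\cite{JS2023}. This corresponds to two poles per period. Optimal real poles have been
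studied for the decaying exponential on a half-line, see \cite{GS2025,GS2026} and the
references there. We are not aware of earlier sharp thresholds for real poles on an
imaginary interval under a stability constraint.
\par
Section~\ref{Sres} defines resolution and computes the constants, and
Section~\ref{Sbar} proves the barrier. Stable approximations with one real pole are
constructed in Section~\ref{Sapp} and turned into Peer triplets in Section~\ref{Scon}.
Section~\ref{Swave} applies them to the wave problem, and Section~\ref{Ssum} is a summary.

\section{The Resolution Constants}\label{Sres}
\subsection{Stability and Resolution}
For $y'=\lambda y$ and $z=h\lambda$, the standard step is $Y_n=M(z)Y_{n-1}$ with
\[ M(z)=(A-zK)^{-1}B.\]
Let $S_\alpha=\{z:|\arg(-z)|\le\alpha\}\cup\{0,\infty\}$ for $0\le\alpha\le\pi/2$, and
$S_*=\emptyset$. The method is {\em $A(\alpha)$-stable} if $M$ has no pole in $S_\alpha$
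and its spectral radius satisfies $\varrho(M(z))\le1$ there. Unless stated otherwise,
$\alpha$ denotes any element of $[0,\pi/2]\cup\{*\}$.

\begin{definition}\label{Dres}
A matrix function $M$ resolves the band $[-\omega,\omega]$ with tolerance $\tau>0$ if,
for $|y|\le\omega$, the matrix $M(iy)$ is defined and has a simple eigenvalue of maximal
modulus of the form $e^{iy+\delta(y)}$, where $\delta$ is a continuous complex function
with $|\delta(y)|\le\tau\omega$.
\end{definition}

One period of the highest frequency takes $2\pi/\omega$ steps. Hence the method uses
$2\pi s/\omega$ {\em stages per period}, and the errors in phase and logarithmic
amplitude during this time are at most $2\pi\tau$. Neither number changes if several
steps are combined into one. The whole band is required to be accurate, so fitting a
method to one known frequency does not count as resolution.

\subsection{Green's Function for a Sector with a Slit}
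We scale the band to $[-1,1]$ and put
\[ E_\alpha=S_\alpha\cup[-i,i],\qquad D_\alpha=(\C\cup\{\infty\})\setminus E_\alpha.\]
The domain $D_\alpha$ is simply connected and contains the open right half-plane. A
conformal map of $\{\re v>0\}$ onto $D_\alpha$ is
\begin{align}\label{Phi}
\Phi(v)=\frac{v(1+v^2)^\beta}{\eta_0(1-\eta_0^2)^\beta},\qquad
\beta=\frac{\mu-1}2,\quad\eta_0=\mu^{-1/2},\qquad 0\le\alpha<\frac\pi2.
\end{align}
This is a Schwarz-Christoffel map. As $\eta$ increases from $0$ to $\infty$, the point
$\Phi(i\eta)$ moves from $0$ to $i=\Phi(i\eta_0)$, returns to $0=\Phi(i)$, and then
follows the ray of argument $\pi/2+\beta\pi=\pi-\alpha$. In the two remaining cases we
take $\eta_0=1$, with $\Phi(v)=v$ for $\alpha=\pi/2$ and $\Phi(v)=2v/(1-v^2)$ for
$\alpha=*$.
\par
In all cases the real points of $D_\alpha$ are images of points $v>0$. Moreover,
$\Phi(i\eta)=i\varphi(\eta)$ for $|\eta|<\eta_0$, where $\varphi$ is odd, $\varphi'>0$,
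and $\varphi$ maps $(-\eta_0,\eta_0)$ onto $(-1,1)$. This part of the boundary
corresponds to the right-hand side of the slit. We define
\begin{align}\label{sigma}
\sigma(y)=\eta\varphi'(\eta)\ \mbox{ for }y=\varphi(\eta)\in(0,1),\qquad
\sigma_\alpha=\sup_{0<y<1}\sigma(y).
\end{align}
The Green's function of $D_\alpha$ with pole $\zeta=\Phi(v_\zeta)$ is
$g(\Phi(v),\zeta)=\log|(v+\bar v_\zeta)/(v-v_\zeta)|$. As a function of $\xi=x+iy$, it
extends harmonically from the right across the open slit. Its normal derivative there is
\begin{align}\label{gx}
g_x(iy,\zeta)=\frac{2\re v_\zeta}{|i\eta-v_\zeta|^2\,\varphi'(\eta)},\qquad y=\varphi(\eta).
\end{align}

\begin{lemma}\label{Lgreen}
\begin{itemize}
\item[a)] For real $\zeta\in D_\alpha$ and $0<y<1$, we have $g_x(iy,\zeta)\le1/\sigma(y)$.
\item[b)] For every $\zeta\in D_\alpha$, we have $\int_{-1}^1g_x(iy,\zeta)\,dy\le2\pi$.
\item[c)] There is $\theta_\alpha>0$ with $g_x(iy,\theta_\alpha)\ge1/\sigma_\alpha$ for all $|y|<1$.
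\item[d)] $2\pi\sigma_\alpha=\rho_\alpha$ and $\sigma_\alpha\ge1/2$.
\end{itemize}
\end{lemma}
{\bf Proof:}
Part a) follows from \eqref{gx} and $2v\eta\le v^2+\eta^2$. Part b) follows by
substituting $y=\varphi(\eta)$.
\par
For $\alpha=\pi/2$ we have $\sigma(y)=y$, $\sigma_\alpha=1$ and
$g_x(iy,1)=2/(1+y^2)\ge1$, which is c). In the other cases $\varphi'(\eta_0)=0$, so
$\eta\varphi'(\eta)$ attains its maximum at an interior point $\hat\eta$. Put
$\theta_\alpha=\Phi(\hat\eta)$. Then
\[ \frac1{g_x(iy,\theta_\alpha)}=\eta\varphi'(\eta)\cdot\frac{\eta^2+\hat\eta^2}{2\eta\hat\eta}.\]
Both factors are stationary at $\hat\eta$, where the product equals $\sigma_\alpha$. We
have to show that this stationary point is a global maximum. Write $x=\eta^2$ and
$\hat x=\hat\eta^2$ for the rest of this proof. For \eqref{Phi} the product is a positive
multiple of $(1-x)^{\beta-1}(1-\mu x)(x+\hat x)$. On $[0,1/\mu)$ its logarithm has the
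second derivative
\[ \frac{1-\beta}{(1-x)^2}-\frac{\mu^2}{(1-\mu x)^2}-\frac1{(x+\hat x)^2}<0.\]
For $\alpha=*$ the product is a positive multiple of $(2u-1)(1-(1-\hat x)u)$ with
$u=1/(1+x)$, and this is concave in $u$. Thus c) holds.
\par
For \eqref{Phi}, $\sigma$ is a multiple of $x^{1/2}(1-x)^{\beta-1}(1-\mu x)$. It is
stationary if $\mu^2x^2-(4\mu-2)x+1=0$. The only root below $1/\mu$ is \eqref{xhat},
and inserting it gives \eqref{rho}. For $\alpha=*$ we get $\sigma(y)=y\sqrt{1-y^2}$ and
$\sigma_*=1/2$. Finally, $D_\alpha\subset D_*$, and Green's functions increase with the
domain. Comparing c) for $D_\alpha$ with a) for $D_*$ at $y=1/\sqrt2$ gives
$1/\sigma_\alpha\le2$.\qed

\section{Stability Imposes Restrictions on the Resolution}\label{Sbar}
\subsection{A Bound for Rational Matrix Functions}
The only consequence of diagonal implicitness that we use is that $\det(A-zK)$ has real
zeros. We also admit some arbitrary poles, in order to cover the boundary steps later.
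\par
Three facts from potential theory are needed \cite[Sections 3.6 and 6.4]{Ra1995}. For
holomorphic $M$, the function $\log\varrho(M)$ is subharmonic (Vesentini's theorem).
An isolated singularity of a subharmonic function is removable if the function is
bounded above near it. For subharmonic functions that are bounded above, finitely many
boundary points may be ignored in the maximum principle on the domains considered here.

\begin{lemma}\label{Lbar}
Let $M$ be a square matrix of rational functions that is bounded at infinity. Suppose
that its entries have a common denominator of degree $s_r+s_c$ with at least $s_r$ real
zeros, counted with multiplicity. Let $M$ have no pole in $S_\alpha$, let
$\varrho(M)\le e^\varepsilon$ on $S_\alpha$, and let $M$ resolve $[-\omega,\omega]$ with
tolerance $\varepsilon/\omega$. Then, with $\tau=(\varepsilon+s_c)/\omega$,
\begin{align}\label{bar}
s_r\ge\sigma_\alpha\,\omega\,(1-C_\alpha\sqrt\tau),
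\end{align}
where $C_\alpha$ depends on $\alpha$ only. For $\alpha=\pi/2$ and $\tau<1/10$, we have
$s_r\ge\omega(1-\sqrt{10\tau})^2$.
\end{lemma}
{\bf Proof:}
Let $\cG(\xi)=\sum_jg(\xi,z_j/\omega)$, where $z_j$ runs through the zeros of the
denominator with $z_j/\omega\in D_\alpha$. The function
$\log\varrho(M(\omega\xi))-\cG(\xi)$ is bounded above near these points. It therefore
extends to a subharmonic function on $D_\alpha$, and its boundary values are at most
$\varepsilon$. Hence
\[ V(\xi):=\varepsilon+\cG(\xi)-\log\varrho(M(\omega\xi))\]
is superharmonic and nonnegative in $D_\alpha$. On the slit, $0\le V\le2\varepsilon$.
\par
Fix an interval $I=[y_1,y_1+\ell]\subset(0,1)$ and put $\psi(y)=\sin(\pi(y-y_1)/\ell)$.
Let $H$ be the bounded harmonic function in the half-strip $x>0$, $y\in I$, that equals
$V(iy)$ at $x=0$ and vanishes on the horizontal sides. Then $V\ge H$ by the maximum
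principle. The first sine coefficient of $H$ decays like $e^{-\pi x/\ell}$, so
\begin{align}\label{strip}
\int_IV(x+iy)\psi(y)\,dy\ge e^{-\pi x/\ell}\int_IV(iy)\psi(y)\,dy,\qquad x>0.
\end{align}
The eigenvalue in Definition~\ref{Dres} is simple. Near $iI$ it therefore extends to an
eigenvalue $e^{\Theta(\xi)}$ of $M(\omega\xi)$, where $\Theta$ is holomorphic and
$\Theta(iy)=i\omega y+\delta(\omega y)$. The function
$\tilde V=\varepsilon+\cG-\re\Theta$ is smooth up to $iI$ from the right. It satisfies
$\tilde V\ge V$, with equality on $iI$. So \eqref{strip} also holds for $\tilde V$ and
small $x$. Letting $x\to0$ in the difference quotient and using $\int_I\psi=2\ell/\pi$
gives
\[ \int_I\tilde V_x(iy)\psi(y)\,dy\ge-\frac\pi\ell\int_IV(iy)\psi(y)\,dy\ge-4\varepsilon.\]
By the Cauchy-Riemann equations, an integration by parts and $\int_I|\psi'|=2$,
\[ \int_I(\re\Theta)_x\,\psi\,dy=\int_I(\im\Theta)_y\,\psi\,dy
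\ge\frac{2\ell}\pi\,\omega-2\varepsilon.\]
By Lemma~\ref{Lgreen} a) and b),
\[ \int_I\cG_x\,\psi\,dy\le\frac{2\ell}\pi\,\frac{s_r}{\min_I\sigma}+2\pi s_c.\]
Combining the three estimates, we obtain
\begin{align}\label{barI}
\frac{s_r}{\min_I\sigma}\ge\omega-\frac{3\pi\varepsilon+\pi^2s_c}{\ell}
\ge\omega\Big(1-\frac{10\tau}\ell\Big).
\end{align}
Take $\ell=\sqrt{10\tau}$. For $\alpha=\pi/2$, let $I$ tend to $[1-\ell,1]$ and use
$\sigma(y)=y$. In the other cases, for small $\tau$, center $I$ at the maximum point of
the smooth function $\sigma$. This gives \eqref{bar} for small $\tau$. For the remaining
$\tau$ it is trivial once $C_\alpha$ is large enough.\qed

\subsection{Consequences for the Standard Method and the Triplet}
\begin{theorem}\label{Tbar}
Let an $s$-stage diagonally implicit $A(\alpha)$-stable Peer method resolve
$[-\omega,\omega]$ with tolerance $\tau$. Then
\[ \frac{2\pi s}\omega\ge\rho_\alpha(1-C_\alpha\sqrt\tau).\]
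For an A-stable method and $\tau<1/10$, we have $2\pi s/\omega\ge2\pi(1-\sqrt{10\tau})^2$.
\end{theorem}
{\bf Proof:}
Apply Lemma~\ref{Lbar} with the denominator $\det(A-zK)$, $s_r=s$, $s_c=0$ and
$\varepsilon=\tau\omega$.\qed
\par\medskip
For example, the tolerance $10^{-3}$ forces more than five stages per period on every
diagonally implicit A-stable method, whatever its order, its nodes and the signs in $K$.
\par
There is also a version that does not refer to eigenvalues. For $y'=\lambda y$, the
triplet \eqref{start}--\eqref{out} gives $y_h(T)=R_T(\lambda)y_0$ with a rational
function $R_T$.

\begin{theorem}\label{Ttrip}
Let the inner steps of a triplet be diagonally implicit, and let $\Lambda\ge2$. If
\[ |R_T(\lambda)|\le\Lambda\ \mbox{ on }S_\alpha,\qquad
|R_T(\lambda)-e^{\lambda T}|\le\tfrac12\ \mbox{ on }[-i\Omega,i\Omega],\]
then the total number of inner stages satisfies
\[ (N-1)s\ge\rho_\alpha\,\frac{\Omega T}{2\pi}
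\left(1-C_\alpha\sqrt{\frac{2s+\log\Lambda}{\Omega T}}\right).\]
\end{theorem}
{\bf Proof:}
The scalar function $R_T(z/T)$ is bounded at infinity and has the denominator
$\prod_{n=0}^N\det(A_n-zhK_n/T)$. Since $|\log(1+u)|\le\log2$ for $|u|\le1/2$,
Lemma~\ref{Lbar} applies with $\omega=\Omega T$, $\varepsilon=\log\Lambda$,
$s_r=(N-1)s$ and $s_c=2s$.\qed

\begin{remark}
The same proof allows different stepsizes and coefficients in every step. Lemma~\ref{Lbar}
also applies to any other general linear method whose stability matrix is bounded at
infinity and has a denominator with real zeros. The number of values carried from step
to step does not enter.
\end{remark}

\section{Stable Approximations with One Real Pole}\label{Sapp}
Lemma~\ref{Lgreen} c) suggests that one multiple pole is as good as any distribution of
real poles. To prove this, we consider
\[ \cR_k(\theta)=\mbox{span}_{\R}\{(\theta-\xi)^{-j}:\ 2\le j\le k\}.\]
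We damp the exponential outside the band by the filter known from distributed
approximating functionals \cite{HNSK1991}. Then we approximate the Cauchy kernel in the
Cauchy-Pompeiu formula, as in the usual proof of Mergelyan's theorem.
\par
We use the following property of Fekete polynomials \cite[Section 5.5]{Ra1995}. Let a
compact connected set in $\C$ have more than one point and a connected complement, with
Green's function $g$ and pole at infinity. Then there are polynomials $\Pi_j$ of degree
$j$, bounded by one on the set, such that $j^{-1}\log|\Pi_j|\to g$ locally uniformly in
the complement. From now on, $c$ and $C$ denote positive constants that may change from
line to line.

\begin{lemma}\label{Lapp}
Let $0<\nu<1/\sigma_\alpha$, and let $p\ge2$ be even. There are $\theta,c,C>0$ such that,
for all sufficiently large $k$ and all $t\in[0,\nu k]$, some $r\in\cR_k(\theta)$ satisfies
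\begin{align}\label{app}
|r(iy)-e^{ity}|\le Ce^{-ck}|y|^p,\qquad|y|\le1.
\end{align}
For $t\ge\nu k/2$ it can be chosen with $|r|\le1$ on $E_\alpha$.
\end{lemma}
{\bf Proof:}
Choose $1<l_1<l_2<l_3<l_4$ and $\nu_1$ with $\nu<\nu_1<1/(l_4\sigma_\alpha)$. Put
$E=l_4E_\alpha\supset E_\alpha$ and $\theta=l_4\theta_\alpha$. In this proof, $g$ is the
Green's function of the complement of $E$ with pole $\theta$.
\par
{\em Small $t$.} The variable $u=\xi/(\theta-\xi)$ maps $\re\xi<\theta/2$ onto the unit
disc. On $[-i,i]$ we have $|u|\le u_0^2$, where $u_0=(1+\theta^2)^{-1/4}<1$. Let
$(\theta-\xi)^2r(\xi)$ be the Taylor polynomial of degree $k-2$ in $u$ of
$(\theta-\xi)^2e^{t\xi}$. Then $r\in\cR_k(\theta)$, and Cauchy's estimate on $|u|=u_0$
bounds the error by $Ce^{t\theta/2}u_0^k|y|^p$. This proves \eqref{app} for
$t\le\nu_0k$ with some $\nu_0\in(0,\nu/2)$. From now on let $\nu_0k\le t\le\nu k$.
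\par
{\em The damped exponential.} Write $\xi=x+iy$. By Lemma~\ref{Lgreen} c) there is $d>0$
with $2d<\theta$ and $8d\le\min\{\nu_0,\nu_1-\nu\}$ such that
\begin{align}\label{glow}
g(x+iy)\ge\nu_1x,\qquad0<x\le2d,\quad|y|\le l_3.
\end{align}
Consider the rectangles $Q'=\{|x|\le d,\,|y|\le l_2\}$ and $Q=\{|x|\le2d,\,|y|\le l_3\}$.
Define the continuous function $g^+$ on $Q$ by $g^+=g$ for $x>0$ and $g^+=0$ for
$x\le0$. Let
\[ \Psi(\xi)=e^{k\xi^2}\sum_{0\le j\le l_1^2k}\frac{(-k\xi^2)^j}{j!}.\]
The triangle inequality gives $|\Psi(\xi)|\le e^{2kx^2}\Psi(i|\xi|)$. The number
$\Psi(iy)\in[0,1]$ is the probability that a Poisson variable with mean $ky^2$ is at
most $l_1^2k$. The Chernoff bound $e^{-ky^2}(ey^2/l_1^2)^{l_1^2k}$ for its lower and upper
tail yields, for large $k$,
\begin{align}\label{tails}
\Psi(iy)\le e^{-ck}\quad(|y|\ge l_2),\qquad
1-\Psi(iy)\le e^{-ck}|y|^p\quad(|y|\le1).
\end{align}
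With a parameter $\varepsilon\in(0,1]$, put
\[ f(\xi)=e^{t\xi-\varepsilon(i\xi)^p}\,\Psi(\xi).\]
On $Q$ we have $\re(i\xi)^p\ge|\xi|^p-C|x|$, and $2kx^2+C|x|\le5dk|x|$ for large $k$.
The choice of $d$ and \eqref{glow} give $tx\le kg^+-8dk|x|$ for both signs of $x$. Hence
\begin{align}\label{fbound}
|f(\xi)|\le\exp\big(kg^+(\xi)-3dk|x|-\varepsilon|\xi|^p\big)\,\Psi(i|\xi|),\qquad\xi\in Q.
\end{align}
By \eqref{tails}, there is $\gamma>0$, independent of $k,t,\varepsilon$, with
$|f|\le e^{k(g^+-3\gamma)}$ on $Q\setminus Q'$. We fix $\varepsilon=e^{-\gamma k}$.
\par
{\em The rational function.} Let $\chi$ be smooth and supported in $Q$, with
$0\le\chi\le1$, $\chi=1$ on $Q'$ and $\chi(\bar\xi)=\chi(\xi)$. The Cauchy-Pompeiu formula
for $(\theta-\xi)\chi f$ reads
\[ \chi(\xi)f(\xi)=\frac1\pi\int_{Q\setminus Q'}\bar\partial\chi(\zeta)f(\zeta)
\frac{\theta-\zeta}{(\theta-\xi)(\xi-\zeta)}\,dA(\zeta),\]
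where $dA$ is area measure. The set $Q_\gamma=\{\zeta\in Q:g^+(\zeta)\ge\gamma\}$ is
compact and disjoint from $E\cup\{\theta\}$. For large $k$, the Fekete polynomials of the
image of $E$ under $\xi\mapsto1/(\theta-\xi)$ provide a polynomial $\Pi$ in
$1/(\theta-\xi)$ of degree $k-p-1$ with $|\Pi|\le1$ on $E$ and
$|\Pi|\ge e^{k(g-\gamma)}$ on $Q_\gamma$. Let $W(\xi)=(\xi/(\theta-\xi))^p$. Put
$H_\zeta=W\Pi$ for $\zeta\in Q_\gamma$ and $H_\zeta=W$ otherwise, and define
\[ r(\xi)=\frac1\pi\int_{Q\setminus Q'}\bar\partial\chi(\zeta)f(\zeta)
\frac{\theta-\zeta}{(\theta-\xi)(\xi-\zeta)}
\Big(1-\frac{H_\zeta(\xi)}{H_\zeta(\zeta)}\Big)\,dA(\zeta).\]
As a function of $\xi$, the integrand has no pole except $\theta$, of order at most $k$,
and it is $O(\xi^{-2})$ at infinity. So $r$ is a complex linear combination of elements
of $\cR_k(\theta)$. Since $|W|\ge c$ on $Q\setminus Q'$, both choices of $H_\zeta$ give
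$|f(\zeta)/H_\zeta(\zeta)|\le Ce^{-2\gamma k}$ there. For $\xi\in E$ we have
$|\theta-\xi|\ge\theta$, and $\int_Q|\xi-\zeta|^{-1}dA(\zeta)$ is uniformly bounded. Thus
\begin{align}\label{rerr}
|r(\xi)-\chi(\xi)f(\xi)|\le Ce^{-2\gamma k}|W(\xi)|\le C\varepsilon^2\min\{1,|\xi|^p\},
\qquad\xi\in E.
\end{align}
Replacing $r(\xi)$ by $\frac12(r(\xi)+\overline{r(\bar\xi)})$ preserves \eqref{rerr} and
makes the coefficients real.
\par
On $[-i,i]$ we have $\chi=1$ and $|f(iy)-e^{ity}|\le(e^{-ck}+\varepsilon)|y|^p$ by
\eqref{tails}. This proves \eqref{app}. On $E\cap Q$, \eqref{fbound} and \eqref{rerr} give
$|r|\le1-\frac12\varepsilon|\xi|^p+C\varepsilon^2|\xi|^p\le1$ for large $k$. On
$E\setminus Q$ we have $|r|\le C\varepsilon^2\le1$.\qed

\section{Construction of Peer Triplets}\label{Scon}
A good stability function is not yet a method for optimal control. Every stage has to
satisfy forward and adjoint order conditions, and matching boundary steps must exist.
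Also, the control is computed from the adjoint stage values, so these should be accurate
on the whole band. We achieve all this with $O(\sqrt s)$ additional stages.

\subsection{Order Conditions}
We take $b=0$, $B_N=B$ and $K_0=K_N=K=\diag(\kappa_j)$. Let
\[ \ee(z)=(e^{c_jz})_{j=1}^s,\qquad\cA_n(z)=A_n-zK-e^{-z}B,\]
and omit the index for the standard method. The conditions of \cite[Section 3]{LS2022}
for local order $(q,q)$ are the first $q$ Taylor coefficients of
\begin{gather}
(A_0-zK)\ee(z)=a+O(z^q),\qquad w\T\ee(z)=e^z+O(z^q),\label{o1}\\
\cA_n(z)\ee(z)=O(z^q)\quad(n\ge1),\qquad\ee(-z)\T\cA_n(z)=O(z^q)\quad(n<N),\label{o2}\\
e^z\ee(-z)\T(A_N-zK)=w\T+O(z^q).\label{o3}
\end{gather}
The two superconvergence conditions are
\begin{align}\label{o4}
\eins\T\cA(z)\ee(z)=O(z^{q+1}),\qquad\ee(-z)\T\cA(z)\eins=O(z^{q+1}).
\end{align}
For the test equation with terminal adjoint value one, the adjoint stages $P_n=P_n(z)$ solve
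\begin{align}\label{adj}
P_N\T(A_N-zK)=w\T,\qquad P_n\T(A_n-zK)=P_{n+1}\T B\quad(0\le n<N).
\end{align}
The exact counterpart of $P_{nj}(z)$ is $e^{(N+1-n-c_j)z}$.

\subsection{Nodes and Weights}
Fix $q\ge2$ and $\rho>\rho_\alpha$. Choose $\nu',\nu$ with
$2\pi/\rho<\nu'<\nu<1/\sigma_\alpha$ and $\nu<2\nu'$. Then $\nu'<2$ by
Lemma~\ref{Lgreen} d). For a large integer $m$ put
\[ s=m^2+3m+1,\qquad s_1=m^2+m+1,\qquad k=s_1-q,\qquad\omega=\nu'm^2.\]
Divide $[0,1]$ into $m$ panels of equal length. On each of the first $m-1$ panels we take
the $m$-point Gauss rule. This gives $c_1<\ldots<c_{m^2-m}$ and their weights $\kappa_j$.
On the last panel we take the Gauss rule with $2m+1$ points, followed by the one with
$2m$ points, both with halved weights. The nodes are distinct, since Gauss nodes
interlace. The indices are split into a head, a core and a tail,
\[ \cH=\{1,\ldots,q\},\qquad\cC=\{q+1,\ldots,s_1\},\qquad\cT=\{s_1+1,\ldots,s\}.\]
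So $\cT$ belongs to the $2m$-point rule. By standard estimates for Gauss nodes
\cite{Sz1975}, the reciprocal weights, the reciprocal distances between the nodes in
$\cH$, and the Lebesgue constant of the nodes in $\cT$ on their panel are bounded by a
power of $m$.
\par
For functions holomorphic near $[-i\omega,i\omega]$ we write $f_1\simeq f_2$ if
\[ |f_1(iy)-f_2(iy)|\le Ce^{-cm}|y|^q,\qquad|y|\le\omega,\]
with $c,C$ independent of $m$ and of all stage indices. For vectors this is meant
componentwise. The relation implies $f_1-f_2=O(z^q)$, and it survives multiplication by
factors that are bounded by a power of $m$.

\begin{lemma}\label{Lgauss}
For $|y|\le2\omega$, the function $t\mapsto e^{iyt}$ differs on each panel by at most
$Ce^{-cm}|y|^q$ from a polynomial of degree less than $2m-q$. Consequently,
\begin{align}\label{quad}
\sum_{j=1}^s\kappa_jc_j^le^{(1-c_j)z}\simeq\int_0^1t^le^{(1-t)z}\,dt,\qquad0\le l<q.
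\end{align}
For $t$ in the last panel and the Lagrange polynomials $\ell_j$ of the nodes in $\cT$,
\begin{align}\label{lagr}
e^{(1-t)z}\simeq\sum_{j\in\cT}\ell_j(t)e^{(1-c_j)z}.
\end{align}
\end{lemma}
{\bf Proof:}
Map the panel to $[-1,1]$. On the Bernstein ellipse with parameter $e^u$, the $q$-th
derivative $(iy)^qe^{iyt}$ is bounded by $|y|^qe^{\nu'm\sinh u}$. Truncating its
Chebyshev series below degree $2m-2q$ leaves an error of at most
$C|y|^qe^{m(\nu'\sinh u-2u)}$. The exponent is negative for a small fixed $u>0$, since
$\nu'<2$. Integrating $q$ times proves the first claim. The other two follow because
quadrature and interpolation are exact below degree $2m$ on the panels concerned.\qed
\par\medskip
Take $\theta$ from Lemma~\ref{Lapp} with $p=2q$, substitute $z=\omega\xi$, and put
$\vartheta=\omega\theta$. For large $m$ we obtain
\begin{align}\label{reach}
m\le j,\quad0\le t\le\nu j/\omega\quad\Longrightarrow\quad
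e^{tz}\simeq r(z)\ \mbox{ for some }r\in\cR_j(\vartheta).
\end{align}
For $j=k$ this covers all $t\in[0,1+1/m]$. Since $\nu k/2\le\omega\le\nu k$, there is also
$R\in\cR_k(\vartheta)$ with
\begin{align}\label{R}
|R|\le1\ \mbox{ on }\omega E_\alpha,\qquad
|R(iy)-e^{iy}|\le Ce^{-cm}|y/\omega|^{2q}\quad(|y|\le\omega).
\end{align}

\subsection{A Triplet in Block Form}
Let $\Sigma\in\R^{k\times k}$ have ones on the first subdiagonal and zeros elsewhere, and
let $\Gamma=\vartheta I-\Sigma$. Cardinal basis vectors are denoted by $e_j$. The row
\[ \phi(z)\T:=e_k\T(\Gamma-zI)^{-1}=\big((\vartheta-z)^{-k},\ldots,(\vartheta-z)^{-1}\big)\]
represents $R$ as $R=\phi\T\rr$ with some $\rr\in\R^k$. Put $\psi(z)=(\Gamma-zI)^{-1}\rr$.
The resolvent identity gives
\begin{align}\label{pair}
\phi(z)\T\psi(\zeta)=\frac{R(z)-R(\zeta)}{z-\zeta}.
\end{align}
The first $q$ Taylor coefficients $\Gamma^{-1}\rr,\ldots,\Gamma^{-q}\rr$ of $\psi$ are
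linearly independent. Otherwise $\Sigma^{q-1}\rr=0$, and $R$ would have degree at most
$q-1$. Such a function cannot satisfy $R=e^z+O(z^{2q})$, by the order bound for Pad\'e
approximations of the exponential. Hence there are $X_0,X\in\R^{q\times k}$ with
\begin{align}\label{X}
\frac{X_0\psi(z)}{\vartheta-z}=\ee_\cH(z)+O(z^q),\qquad
\frac{X\psi(z)}{\vartheta-z}=e^z\ee_\cH(z)+O(z^q).
\end{align}
Let $\pp(z)=e^zK\ee(-z)$, with components $\pp_j(z)=\kappa_je^{(1-c_j)z}$. Since
$0\le1-c_j\le1/m$ for $j\in\cT$, \eqref{reach} provides $Z_N,Z\in\R^{k\times2m}$ with
\begin{align}\label{Z}
\frac{\phi(z)\T Z_N}{\vartheta-z}\simeq\pp_\cT(z)\T,\qquad
\frac{\phi(z)\T Z}{\vartheta-z}\simeq e^z\pp_\cT(z)\T.
\end{align}
With blocks corresponding to $\cH,\cC,\cT$, we define
$\hat A=\diag(\vartheta I,\Gamma,\vartheta I)$ and
\begin{gather*}
\hat A_0=\begin{pmatrix}\vartheta I&-X_0&0\\0&\Gamma&0\\0&0&\vartheta I\end{pmatrix},\quad
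\hat A_N=\begin{pmatrix}\vartheta I&0&0\\0&\Gamma&-Z_N\\0&0&\vartheta I\end{pmatrix},\quad
\hat B=\begin{pmatrix}0&X&0\\0&\rr e_k\T&Z\\0&0&0\end{pmatrix},\\
\hat a=\begin{pmatrix}0\\\rr\\0\end{pmatrix},\quad
\hat w=\begin{pmatrix}0\\e_k\\0\end{pmatrix},\quad
\hat\ee=\begin{pmatrix}\ee_\cH\\\psi\\0\end{pmatrix},\quad
\hat\pp=\begin{pmatrix}0\\\phi\\\pp_\cT\end{pmatrix}.
\end{gather*}
Put $\hat\cA_n(z)=\hat A_n-zI-e^{-z}\hat B$, where $\hat A_n=\hat A$ in the inner steps.
Multiplying out and using \eqref{X} and \eqref{Z}, we find
\begin{align}
\hat\cA_n\hat\ee&=\big(O(z^q),\ (1-e^{-z}R)\rr\T,\ 0\big)\T,\quad n\ge1,\label{h1}\\
\hat\pp\T\hat\cA_n&=\big(0,\ (1-e^{-z}R)e_k\T,\ O(z^q)\big),\quad n<N,\label{h2}
\end{align}
as well as
\begin{align}\label{h3}
(\hat A_0-zI)\hat\ee=\hat a+O(z^q),\quad\hat w\T\hat\ee=R,\quad
\hat\pp\T(\hat A_N-zI)=\hat w\T+O(z^q).
\end{align}
These are the order conditions with $\hat\ee,\hat\pp$ in place of $\ee,\pp$.

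\subsection{Transformation to Peer Form}
We need one triangular change of basis that corrects both vectors. It exists because the
pairing \eqref{pair} nearly agrees with the quadrature rule.

\begin{lemma}\label{Ltrafo}
For large $m$ there is a nonsingular lower triangular $L\in\R^{s\times s}$ with
\begin{align}\label{L}
L\ee(z)=\hat\ee(z)+O(z^q),\qquad L\T\hat\pp\simeq\pp.
\end{align}
The rows of $L$ with index in $\cT$ are bounded by a power of $m$.
\end{lemma}
{\bf Proof:}
We define $L$ by columns. For $j\in\cT$ let $Le_j=e_j$.
\par
For $j\in\cC$ we first find a vector $u_j$, supported on indices greater than $j$, with
$\hat\pp\T u_j\simeq\pp_j$. If $j\le m^2-m$, the components $j+1,\ldots,s_1$ of $\hat\pp$
span a space containing $\cR_{s_1-j}(\vartheta)$. Here $s_1-j>m$, and
$c_j\ge(j-m)/m^2$ implies
\[ 1-c_j\le(s_1-j)/m^2\le\nu(s_1-j)/\omega.\]
So \eqref{reach} gives a vector $u_j$ supported in $\cC$. If $j>m^2-m$, then $c_j$ lies in
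the last panel. By \eqref{lagr} we may take
$u_j=\sum_{l\in\cT}\ell_l(c_j)(\kappa_j/\kappa_l)e_l$.
\par
Since $\cT$ contains at least $q$ distinct nodes, there is a vector $v_j$ supported in
$\cT$ with $\hat\pp\T(e_j-v_j)=O(z^q)$. Put $Le_j=u_j+\varepsilon_j(e_j-v_j)$, where
$\varepsilon_j>0$ is so small that $\varepsilon_j\|v_j\|_\infty\le1$ and
$\varepsilon_j|\hat\pp(iy)\T(e_j-v_j)|\le e^{-m}|y|^q$ for $|y|\le\omega$. Then
$\Delta:=L\T\hat\pp-\pp$ satisfies $\Delta_j\simeq0$ for all $j>q$.
\par
With $\cc^l=(c_j^l)_{j=1}^s$, the first relation in \eqref{L} means
\begin{align}\label{LV}
L\,(\eins,\cc,\ldots,\cc^{q-1})=\big(\hat\ee(0),\hat\ee'(0),\ldots,\hat\ee^{(q-1)}(0)\big).
\end{align}
The first $q$ rows of the Vandermonde matrix form a nonsingular matrix $V_\cH$, whose
inverse is bounded by a power of $m$. So \eqref{LV} determines the first $q$ columns of
$L$. All other columns vanish on $\cH$, and the first $q$ rows of \eqref{LV} read
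$L_{\cH\cH}V_\cH=V_\cH$. Hence $L_{\cH\cH}=I$, and $L$ is lower triangular and
nonsingular. In the rows belonging to $\cT$, the right-hand side of \eqref{LV} vanishes
and the entries of $L$ in the columns $j>q$ are bounded by a power of $m$. The same bound
therefore holds in the first $q$ columns.
\par
It remains to show $\Delta_\cH\simeq0$. We have
$\hat\pp(z)\T\hat\ee(\zeta)=\phi(z)\T\psi(\zeta)$ and
$(e^z-e^\zeta)/(z-\zeta)=\int_0^1e^{(1-t)z+t\zeta}dt$. Differentiate \eqref{pair} $l<q$
times at $\zeta=0$ and use $R(\zeta)=e^\zeta+O(\zeta^{2q})$. This gives
\[ \hat\pp(z)\T L\cc^l=\hat\pp(z)\T\hat\ee^{(l)}(0)
=\int_0^1t^le^{(1-t)z}\,dt+l!\,\frac{R(z)-e^z}{z^{l+1}}.\]
By \eqref{quad} and \eqref{R}, it follows that $\Delta\T\cc^l\simeq0$ for all $l<q$.
Removing the components $j>q$ leaves $\Delta_\cH\T V_\cH\simeq0$, and hence
$\Delta_\cH\simeq0$.\qed
\par\medskip
The triplet is now defined by
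\begin{align}\label{trip}
A_n=KL^{-1}\hat A_nL,\qquad B=KL^{-1}\hat BL,\qquad a=KL^{-1}\hat a,\qquad w=L\T\hat w.
\end{align}

\begin{theorem}\label{Tcon}
Let $\alpha\in[0,\pi/2]\cup\{*\}$, $\rho>\rho_\alpha$ and $q\ge2$. There are $c,C>0$ such
that, for all sufficiently large $m$, the triplet \eqref{trip} with $s=m^2+3m+1$ stages
satisfies $2\pi s/\omega\le\rho$ and has the following properties.
\begin{itemize}
\item[a)] The nodes are distinct and lie in $(0,1)$, and $K_0=K_N=K$ is diagonal and
positive. The standard method is singly implicit. The matrices $K^{-1}A_0$, $K^{-1}A$ and
$K^{-1}A_N$ have the single eigenvalue $\vartheta>0$.
\item[b)] The triplet has local order $(q,q)$ and satisfies both superconvergence conditions.
\item[c)] The eigenvalues of $M(z)$ are $R(z),0,\ldots,0$. The standard method is
$A(\alpha)$-stable and resolves $[-\omega,\omega]$ with tolerance $Ce^{-c\sqrt s}$.
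\item[d)] For all $N\ge1$ we have $P_0(z)\T a=R(z)^{N+1}$. For $|y|\le\omega$ and all $n,j$,
\[ |P_{nj}(iy)|\le C,\qquad
\big|P_{nj}(iy)-e^{i(N+1-n-c_j)y}\big|\le CNe^{-c\sqrt s}.\]
\end{itemize}
\end{theorem}
{\bf Proof:}
We have $2\pi s/\omega\to2\pi/\nu'<\rho$. Part a) holds because $L$ and $\hat A$ are lower
triangular, and all $\hat A_n$ are block triangular with the same diagonal blocks.
\par
By \eqref{L}, $L\ee=\hat\ee+O(z^q)$ and $e^z\ee(-z)\T KL^{-1}=\hat\pp\T+O(z^q)$. Since
$\cA_n=KL^{-1}\hat\cA_nL$, the conditions \eqref{o1}--\eqref{o3} follow from
\eqref{h1}--\eqref{h3}. Next, $\hat\pp(0)\T\hat\cA(z)=O(z)$ by \eqref{h2}, so \eqref{h1} gives
\[ \eins\T\cA(z)\ee(z)=\hat\pp(0)\T\hat\cA(z)\hat\ee(z)+O(z^{q+1})
=1-e^{-z}R(z)+O(z^{q+1})=O(z^{q+1}).\]
The second condition in \eqref{o4} follows in the same way from
$\hat\cA(z)\hat\ee(0)=O(z)$ and \eqref{h2}. This proves b).
\par
The matrix $M(z)$ is similar to $(\hat A-zI)^{-1}\hat B$, which is block upper triangular
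with diagonal blocks $0$, $\psi(z)e_k\T$ and $0$. Since $e_k\T\psi=R$, part c) follows from
\eqref{R}.
\par
For d), put $\hat P_n\T=P_n\T KL^{-1}$. Backward induction in \eqref{adj} gives
\[ \hat P_N\T=\Big(0,\ \phi\T,\ \frac{\phi\T Z_N}{\vartheta-z}\Big),\qquad
\hat P_n\T=R^{N-n-1}\Big(0,\ R\phi\T,\ \frac{\phi\T Z}{\vartheta-z}\Big),\quad n<N.\]
In particular, $P_0\T a=\hat P_0\T\hat a=R^{N+1}$. By \eqref{R} and \eqref{Z},
$\hat P_n=R^{N-n}(\hat\pp+\delta_n)$ on the band, where $\delta_n\simeq0$ uniformly in
$n,N$, and $\delta_n$ is supported in $\cT$. The bound on the rows of $L$ in
Lemma~\ref{Ltrafo} yields $L\T\delta_n\simeq0$. Therefore
\[ R^{n-N}P_n=K^{-1}L\T(\hat\pp+\delta_n)\simeq K^{-1}\pp=(e^{(1-c_j)z})_{j=1}^s.\]
Finally, $|R(iy)|\le1$ and $|R(iy)^{N-n}-e^{i(N-n)y}|\le CNe^{-cm}$ by \eqref{R}.\qed
\par\medskip
Together, Theorems~\ref{Tbar} and~\ref{Tcon} show that
\begin{align}\label{limit}
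\lim_{\tau\to0}\ \inf\frac{2\pi s}\omega=\rho_\alpha.
\end{align}
The infimum runs over all $s,\omega$ and all $s$-stage diagonally implicit
$A(\alpha)$-stable methods that resolve $[-\omega,\omega]$ with tolerance $\tau$. The
limit is the same if only standard methods of triplets with the properties a) and b) are
admitted. The constant in Theorem~\ref{Ttrip} is sharp as well: take $N=m$,
$\Omega=\omega/h$ and $\Lambda=2$, note that $R_T(\lambda)=R(h\lambda)^{N+1}$, and let
$m\to\infty$.

\begin{remark}\label{Rlim}
The triplets \eqref{trip} establish sharpness and are not proposed for practical use. We
have no bound on their coefficients, and $L$ may be very ill-conditioned. Accuracy on the
whole band is proved for all adjoint stages and, in the next section, for the final
state. For the intermediate state stages we claim only the order conditions b). As in
\cite{LS2022}, the matrices $A_0$ and $A_N$ need not be triangular. By a), however, each
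boundary step for a linear problem with constant coefficients reduces to $s$ solves with
the same matrix as the inner steps.
\end{remark}

\section{The Wave Problem}\label{Swave}
We finally show that the limiting resolution suffices to solve a control problem. Consider
\begin{align}\label{wave}
\mbox{minimize }\ p_T\T y(T)+\frac12\int_0^T|u(t)|^2\,dt\quad
\mbox{subject to }\ y'=Jy+Gu,\quad y(0)=y_0,
\end{align}
with constant real matrices $J=-J\T$ and $G$, a given vector $p_T$ and unconstrained $u$.
Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The wave problem of
\cite[Section 6.3]{LS2022} takes this form after its first component is multiplied by the
frequency. As usual, the integral is discretized as an additional state component.

\begin{theorem}\label{Twave}
Apply a triplet from Theorem~\ref{Tcon} to \eqref{wave} with $N\ge1$ and
$h\|J\|_2\le\omega$. The discrete problem has a unique minimizer. With
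$\varepsilon=CNe^{-c\sqrt s}$ and the exact solution $(y^\star,u^\star)$,
\begin{align*}
\max_{n,j}|U_{nj}-u^\star(t_{nj})|&\le\varepsilon\,\|G\|_2\,|p_T|,\\
|y_h(T)-y^\star(T)|&\le\varepsilon\big(|y_0|+T\|GG\T\|_F\,|p_T|\big).
\end{align*}
The error of the optimal value is at most $|p_T|$ times the last bound. The constants
$c,C$ depend on $\alpha,\rho,q$ only.
\end{theorem}
{\bf Proof:}
Diagonalize $J$, multiply step $n$ by the solution $P_n\T$ of \eqref{adj} for each
eigenvalue, and add all steps. This gives
\[ y_h(T)=R(hJ)^{N+1}y_0+h\sum_{n,j}\kappa_jP_{nj}(hJ)GU_{nj}.\]
Since $P_{nj}(0)=1$ by \eqref{o2} and \eqref{o3}, the same argument shows that the discrete
running cost is $\frac h2\sum_{n,j}\kappa_j|U_{nj}|^2$. The weights are positive, so the
unique minimizer and its exact counterpart are
\[ U_{nj}=-G\T P_{nj}(hJ\T)p_T,\qquad u^\star(t)=-G\T e^{(T-t)J\T}p_T.\]
The matrix $hJ\T$ is normal with spectrum in $[-i\omega,i\omega]$. So the first estimate
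follows from Theorem~\ref{Tcon} d). Now let
\[ W=\int_0^Te^{(T-t)J}GG\T e^{(T-t)J\T}dt,\qquad
W_h=h\sum_{n,j}\kappa_jP_{nj}(hJ)GG\T P_{nj}(hJ\T).\]
Then $y^\star(T)=e^{TJ}y_0-Wp_T$, and the optimal value is
$p_T\T e^{TJ}y_0-\frac12p_T\T Wp_T$. The discrete quantities are given by the same formulas
with $R(hJ)^{N+1}$ and $W_h$. By \eqref{R}, $\|R(hJ)^{N+1}-e^{TJ}\|_2\le\varepsilon$. In a
unitary eigenbasis of $J$, each entry of $W_h-W$ is the corresponding entry of $GG\T$
times a factor
\[ h\sum_{n,j}\kappa_jP_{nj}(iy)P_{nj}(-i\tilde y)-\int_0^Te^{i(y-\tilde y)(T-t)/h}\,dt,
\qquad|y|,|\tilde y|\le\omega.\]
Replace the $P_{nj}$ by exponentials using Theorem~\ref{Tcon} d), and bound the quadrature
error by Lemma~\ref{Lgauss}, which applies since $|y-\tilde y|\le2\omega$. After adjusting
$c$ and $C$, the factor is at most $T\varepsilon$ in modulus. Hence
$\|W_h-W\|_F\le T\varepsilon\|GG\T\|_F$, and the remaining estimates follow.\qed

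\begin{remark}
The example in \cite{LS2022} contains $16$ periods. The two four-stage triplets there that
are not A-stable gave usable results from $80$ steps on, that is, with $20$ stages per
period. By Theorem~\ref{Twave}, A-stable triplets with any fixed number above $2\pi$ reach
arbitrary accuracy on suitable horizons with many periods. By Theorem~\ref{Ttrip}, no
fixed number below $2\pi$ gives a stable and accurate propagator on the whole band when the
number of steps and the number of periods both grow.
\end{remark}

\section{Summary}\label{Ssum}
For diagonally implicit $A(\alpha)$-stable Peer methods, the least number of stages per
period needed to resolve a frequency band tends to $\rho_\alpha$ as the tolerance tends to
zero. A-stability raises this number by about $29\%$ compared with $\alpha=84^\circ$, by
about $43\%$ compared with the angle of BDF4, and by a factor of two compared with methods
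that are stable on the band only. No choice of order, nodes or diagonal entries avoids the
barrier. It is approached by singly implicit triplets with positive weights and any fixed
order, which also give accurate optimal controls for the linear wave problems
\eqref{wave}. It remains open how closely $\rho_\alpha$ can be approached with coefficients
of moderate size, or with state and adjoint stages that are both accurate on the whole band.

\begin{thebibliography}{99}

\bibitem{BE1996}
P.~Borwein and T.~Erd\'elyi.
\newblock Sharp extensions of {B}ernstein's inequality to rational spaces.
\newblock {\em Mathematika}, 43:413--423, 1996.

\bibitem{GS2025}
S.~G\"uttel and S.~Shao.
\newblock Concentrated real-pole uniform-in-time approximation of the matrix exponential.
\newblock arXiv:2511.21858, 2025.

\bibitem{GS2026}
S.~G\"uttel and S.~Shao.
\newblock Uniform-in-time rational approximation of the matrix exponential with real poles.
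\newblock arXiv:2607.18018, 2026.

\bibitem{HNSK1991}
D.K. Hoffman, N.~Nayar, O.A. Sharafeddin, and D.J. Kouri.
\newblock Analytic banded approximation for the discretized free propagator.
\newblock {\em J. Phys. Chem.}, 95:8299--8305, 1991.

\bibitem{HS1989}
P.J. van der Houwen and B.P. Sommeijer.
\newblock Phase-lag analysis of implicit {R}unge-{K}utta methods.
\newblock {\em SIAM J. Numer. Anal.}, 26:214--229, 1989.

\bibitem{JS2023}
T.~Jawecki and P.~Singh.
\newblock Unitary rational best approximations to the exponential function.
\newblock arXiv:2312.13809, 2023.

\bibitem{JN1981}
R.~Jeltsch and O.~Nevanlinna.
\newblock Stability of explicit time discretizations for solving initial value problems.
\newblock {\em Numer. Math.}, 37:61--91, 1981.

\bibitem{JN1982}
R.~Jeltsch and O.~Nevanlinna.
\newblock Stability and accuracy of time discretizations for initial value problems.
\newblock {\em Numer. Math.}, 40:245--296, 1982.

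\bibitem{KNT2017}
S.~Kalmykov, B.~Nagy, and V.~Totik.
\newblock {B}ernstein- and {M}arkov-type inequalities for rational functions.
\newblock {\em Acta Math.}, 219:21--63, 2017.

\bibitem{LS2020}
J.~Lang and B.A. Schmitt.
\newblock Discrete adjoint implicit {P}eer methods in optimal control.
\newblock arXiv:2002.12081, 2020.

\bibitem{LS2022}
J.~Lang and B.A. Schmitt.
\newblock Implicit {A}-stable {P}eer triplets for {ODE} constrained optimal control problems.
\newblock {\em Algorithms}, 15:310, 2022. Section numbers refer to the preprint arXiv:2201.09248.

\bibitem{LS2023}
J.~Lang and B.A. Schmitt.
\newblock Implicit {P}eer triplets in gradient-based solution algorithms for {ODE}
constrained optimal control.
\newblock arXiv:2303.18180, 2023.

\bibitem{LS2024}
J.~Lang and B.A. Schmitt.
\newblock Variable-stepsize implicit {P}eer triplets in {ODE} constrained optimal control.
\newblock arXiv:2404.13716, 2024.

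\bibitem{LS2025}
J.~Lang and B.A. Schmitt.
\newblock Implicit third-order {P}eer triplets with variable stepsizes for gradient-based
solutions in large-scale {ODE}-constrained optimal control.
\newblock arXiv:2509.11684, 2025.

\bibitem{LS2026}
J.~Lang and B.A. Schmitt.
\newblock Stiff norm estimates for variable-stepsize {P}eer two-step methods.
\newblock arXiv:2608.26913, 2026.

\bibitem{NW1977}
S.P. N{\o}rsett and A.~Wolfbrandt.
\newblock Attainable order of rational approximations to the exponential function with
only real poles.
\newblock {\em BIT}, 17:200--208, 1977.

\bibitem{Ra1995}
T.~Ransford.
\newblock {\em Potential Theory in the Complex Plane}.
\newblock Cambridge University Press, 1995.

\bibitem{Sz1975}
G.~Szeg\H{o}.
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society, 4th edition, 1975.

\bibitem{WHN1978}
G.~Wanner, E.~Hairer, and S.P. N{\o}rsett.
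\newblock Order stars and stability theorems.
\newblock {\em BIT}, 18:475--489, 1978.

\end{thebibliography}

\end{document}
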